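\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{\mathsf{Var}}
\DeclareMathOperator{\Rem}{\mathsf{Rem}}
\allowdisplaybreaks

\title{Modified treatment policies that remember past natural values of an
arbitrary exposure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longitudinal modified treatment policies that remember past natural values of
treatment describe interventions such as postponing a dose. D\'iaz, Williams,
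Morzywo{\l}ek and Rudolph (2026) obtained a conditional von Mises expansion and
efficient estimators for these policies. However, their theory requires a
discrete exposure and an outcome regression for every natural treatment history
that the policy distinguishes. This paper removes both requirements. We prove an
expansion for every measurable policy and for exposures in any standard Borel
space, under a positivity condition that is necessary for identification. The
expansion holds after integration against test functions, and we show that a
pointwise version is impossible when a continuous dose is delayed. At each time,
the efficient influence function and the bias of the estimator involve the
outcome regression only through a reduced regression that retains one natural
value, however long the memory of the policy. We characterize pathwise
differentiability and construct efficient and sequentially doubly robust
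estimators. Finally, consider deterministic policies with finite exposures over
$\tau$ timepoints, whose weights have bounded second moment. We show that
$\exp\{O(\sqrt\tau)\}$ natural histories per subject carry nearly all of the
weight in the influence function, and that this order is optimal.
\end{abstract}

\noindent\textbf{Key words:} Modified treatment policies, natural value of
treatment, continuous exposures, sequential double robustness.

\section{Introduction}

A modified treatment policy assigns treatment as a function of its natural
value, the value that a subject would receive at that time under usual care
\citep{robins2004,diaz2012,haneuse2013,young2014}. Such policies are often used
with continuous or multivariate exposures, for which static interventions are
seldom realistic. When the rule at time $t$ uses only the natural value at time
$t$, \citet{diaz2023} give efficient and sequentially doubly robust (SDR)
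estimators, building on \citet{luedtke2017} and \citet{rotnitzky2017}. The
parameter is then a nested regression on observed variables, to which the Riesz
representer methods of \citet{cherno2022} and \citet{balkus2026} also apply.

\citet{richardson2013} allow the rule to use earlier natural values as well, as
it must in order to delay a treatment. Efficiency theory for this larger class
was developed by \citet{diaz2026}, the work closest to ours. Its central result
(their Theorem~2) is a conditional von Mises expansion. For each fixed history of
natural values, a transformation of the data has conditional mean equal to the
outcome regression, up to a second-order remainder. The result has two
limitations. The exposure must be discrete. Moreover, the regressions are indexed
by natural histories, whose number can grow exponentially with time, and the
resulting product-rate condition is imposed on the worst of them.
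\citet{diaz2026} leave open the treatment of continuous, multivariate and mixed
exposures without enumeration of histories, as well as scalable algorithms for
long follow-up.

We extend their expansion to arbitrary exposures and policies, and to regressions
that retain any chosen subset of the natural values (Theorem~\ref{thm:vm}).
Replacing sums by integrals does not suffice, because the required pointwise
transformation may not exist; Theorem~\ref{thm:point} determines exactly when it
does. We instead impute natural values from the observed history by a kernel
computed from the policy, and state the expansion against test functions. This
gives the efficient influence function whenever one exists
(Theorem~\ref{thm:eif}). It also gives efficiency under a product-rate condition
with one natural value per regression (Theorem~\ref{thm:asym}), which is weaker
than the existing condition even for binary exposures. We show that these
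regressions can be learned at oracle rates up to second-order terms
(Theorem~\ref{thm:sdr}), and we determine how many natural histories are needed
over long follow-up (Theorem~\ref{thm:long}). All proofs are in the Supplementary
Materials.

\section{Notation and definition of causal effects}\label{sec:nota}

We observe $n$ independent copies of
$Z=(L_1,A_1,\ldots,L_\tau,A_\tau,Y)\sim\P$. The covariates $L_t$ and exposures
$A_t$ take values in standard Borel spaces, and $Y\in[0,1]$. An overbar denotes a
history. We put $H_t=(\bar A_{t-1},\bar L_t)$ and $X_t=(H_t,A_t)$, with $X_0$
empty and $X_{\tau+1}=Z$. We write $[t]=\{1,\ldots,t\}$, $\mu f=\int f\,\dd\mu$
for a measure $\mu$, and $\E$ for expectation under $\P$. All functions are
measurable. The horizon $\tau$ is fixed except in \S\ref{sec:long}.

Fix probability measures $\lambda_t$ on the covariate spaces and Markov kernels
$\nu_t(\dd a\mid h_t)$ on the exposure spaces. The model consists of all $\P$
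under which $L_t$ given $X_{t-1}$ has a density $p_t$ with respect to
$\lambda_t$, and $A_t$ given $H_t$ has a density $g_t\in(0,\infty)$ with respect
to $\nu_t$. The kernel $\nu_t$ serves only to specify the null sets of the
treatment mechanism, including structural zeros such as absorbing states. Any
mechanism is covered by some $\nu_t$. We fix versions of all conditional
distributions.

\subsection{Policies that depend on past natural values of treatment}

\begin{definition}\label{def:policy}
A policy is a sequence of known Markov kernels $\pi_t(\dd a\mid\bar s_t,h_t)$. It
induces a law $\Q$ of $(L_1,S_1,A_1,\ldots,L_\tau,S_\tau,A_\tau,Y)$ as follows.
At time $t$, draw $(L_t,S_t)$ from the $\P$-conditional law of $(L_t,A_t)$ given
$X_{t-1}$, and then draw $A_t$ from $\pi_t(\cdot\mid\bar S_t,H_t)$. At the end,
draw $Y$ from its $\P$-conditional law given $X_\tau$.
\end{definition}

Under $\Q$, the natural value of treatment is $S_t$ and the assigned value is
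$A_t$. Our parameter is $\theta=\E_\Q[Y]$. The policies of \citet{diaz2026} are
the deterministic ones, for which $\pi_t$ is a point mass at $d_t(\bar s_t,h_t)$.

\subsection{Delay interventions for a dose}\label{sec:delay}

Suppose that a patient receives either no drug or a continuously distributed dose
in $(0,1]$, so that we may take
$\nu_t=\nu=\frac12\delta_0+\frac12\mathrm{Unif}(0,1]$. A delay of $\kappa$
timepoints, $1\le\kappa<\tau$, is the policy
\begin{equation}\label{eq:delay}
d_t(\bar s_t,h_t)=0\quad(t\le\kappa),\qquad
d_t(\bar s_t,h_t)=s_{t-\kappa}\quad(t>\kappa).
\end{equation}
Given the earlier natural values, this policy sets a continuous dose to a single
point, and the effect of such an intervention is not pathwise differentiable.
Once the natural values are averaged out, the assigned dose has a density. A
theory for this policy must therefore avoid conditioning on a fixed natural
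history.

\section{Identification of causal effects}\label{sec:iden}

The functional $\theta$ is the extended g-formula. Sequential randomization
conditions under which it is a counterfactual mean are given by
\citet{richardson2013} and \citet{diaz2026}. Our results concern the functional
itself, and use the following form of positivity.

\begin{assumption}[Positivity]\label{ass:pos}
The law of $X_\tau$ under $\Q$ is absolutely continuous with respect to its law
under $\P$. We denote by $w_t$ the resulting density ratio for $X_t$.
\end{assumption}

Under this assumption, induction on $t$ shows that $\Q$ does not depend on the
versions of the conditional distributions. The assumption is also necessary. If
$\P(X_\tau\in B)=0<\Q(X_\tau\in B)$, then setting $Y$ to one rather than zero on
$B$ changes $\theta$ without changing $\P$.

For a function $f(\bar s_t,x_t)$, let
\[
(\pi_tf)(\bar s_{t-1},x_t)=\int f\{(\bar s_{t-1},a_t),(h_t,a)\}\,
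\pi_t\{\dd a\mid(\bar s_{t-1},a_t),h_t\}.
\]
This treats the observed $a_t$ as the natural value and applies the policy to it.
The sequential regressions of \citet{diaz2026} are $q_{\tau+1}=Y$ and
\[
m_t(\bar s_t,x_t)=\E[q_{t+1}(\bar s_t,X_{t+1})\mid X_t=x_t],\qquad q_t=\pi_tm_t .
\]
By Definition~\ref{def:policy}, $m_t(\bar S_t,X_t)=\E_\Q[Y\mid\bar S_t,X_t]$, and
in particular $m_0=\theta$.

We next construct the object that replaces the sum over natural histories. Let
$\P^0$ and $\Q^0$ be the versions of $\P$ and $\Q$ in which every $p_t$ and $g_t$
equals one. Let $w_t^0<\infty$ be the density of the absolutely continuous part
of the law of $X_t$ under $\Q^0$ with respect to its law under $\P^0$. Define
\[
K_t(\dd\bar s_t\mid x_t)=w^0_t(x_t)\,\Q^0(\dd\bar s_t\mid X_t=x_t),\qquad
\Lambda_t(\dd\bar s_t,\dd z)=K_t(\dd\bar s_t\mid x_t)\,\P(\dd z),
\]
with $K_0$ a unit mass. The \emph{imputation kernel} $K_t$ does not depend on
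$\P$, and $\Lambda_t$ describes the data augmented with imputed natural values.
We abbreviate $\int f(\bar s_t,Z)K_t(\dd\bar s_t\mid X_t)$ to $\int f\,\dd K_t$.
Finally, let
\[
r_t(s_t,x_t)=\frac{g_t(s_t\mid h_t)}{g_t(a_t\mid h_t)},\qquad
\omega_t=r_1\cdots r_t,\qquad \omega_0=1 .
\]

\begin{proposition}[Augmented-data representation]\label{prop:K}
Under Assumption~\ref{ass:pos}, for every $t\in[\tau]$ and every
$f(\bar s_t,x_t)\ge0$,
\begin{equation}\label{eq:K}
\Q f=\Lambda_t(\omega_tf),\qquad \Lambda_{t-1}(\pi_tf)=\Lambda_t(r_tf).
\end{equation}
In particular, $w_t=\int\omega_t\,\dd K_t$.
\end{proposition}

Integrating out the natural value to obtain a weight is an idea found in
\citet{young2014}. The second identity says in addition that the one-step Riesz
representer under $\Lambda_t$ is $r_t$, which involves only the current natural
value.

For a deterministic policy, finite exposures and uniform $\nu_t$, the kernel
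$K_t$ is counting measure on the set $\mathcal C_t$ of \emph{compatible}
histories, those with $d_j(\bar s_j,H_j)=A_j$ for all $j\le t$. For the delay
\eqref{eq:delay}, Assumption~\ref{ass:pos} holds throughout the model, and
\begin{equation}\label{eq:Kdelay}
K_t(\dd\bar s_t\mid x_t)=\prod_{j\le\min(t,\kappa)}2\,\one\{a_j=0\}
\prod_{j\le t-\kappa}\delta_{a_{j+\kappa}}(\dd s_j)
\prod_{j\in[t]:\,j>t-\kappa}\nu(\dd s_j).
\end{equation}
Here an imputed value is revised when later data arrive: $s_j$ is distributed as
$\nu$ before time $j+\kappa$, and equals $a_{j+\kappa}$ from then on.

\section{Optimality theory}\label{sec:opt}

Let $\eta=(r_1,m_1,\ldots,r_\tau,m_\tau)$. A working value $\eta'$ consists of
functions $r'_k(s_k,x_k)\ge0$, which need not be ratios of densities, and bounded
functions $m'_k(\bar s_k,x_k)$. We put $q_k'=\pi_km_k'$, $q'_{\tau+1}=Y$ and
$\omega'_k=r'_1\cdots r'_k$. Working values are always assumed to satisfy
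\begin{equation}\label{eq:int}
\Lambda_\tau\Big\{\prod_{j\le\tau}(r_j+r'_j)\Big\}<\infty,
\end{equation}
which holds, for instance, when each $r'_j/r_j$ is bounded.

Let $J\subseteq[\tau]$ be the set of times whose natural values we wish to
retain. Whenever $J$ appears, $t$ denotes its largest element, with $t=0$ for
$J=\emptyset$. Write $W_J=((s_j)_{j\in J},x_t)$ and $J+k=J\cup\{k\}$. For
$k\ge t$, weight the remaining natural values by their working ratios:
\[
K^J_k=\Big(\prod_{j\in[k]\setminus J}r'_j\Big)K_k,\qquad
\Lambda^J_k=\Big(\prod_{j\in[k]\setminus J}r'_j\Big)\Lambda_k .
\]
Let $\langle f,h\rangle_J=\Lambda^J_t(fh)$, with norm $\|\cdot\|_J$, and let
$\Pi_J$ be conditional expectation given $W_J$ under $\Lambda_t^J$. We call
$m_J=\Pi_Jm_t$ a \emph{reduced regression}. Thus $m_{[t]}=m_t$ and
$m_\emptyset=\theta$, whereas $m_{\{t\}}$ is a function of $(s_t,x_t)$ alone.
Reduced regressions depend on the working ratios before time $t$. For a test
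function $f$ of $W_J$, define
\begin{equation}\label{eq:phi}
\varphi_J(f;Z,\eta')=\int f\,q'_{t+1}\,\dd K^J_t
+\sum_{k=t+1}^\tau\int f\,(q'_{k+1}-m'_k)\,\dd K^J_k ,
\end{equation}
and write $\varphi(Z;\eta')=\varphi_\emptyset(1;Z,\eta')$.

\begin{theorem}[Conditional von Mises expansion for arbitrary exposures]
\label{thm:vm}
Let Assumption~\ref{ass:pos} hold, and let $\eta'$ be any working value.
\begin{enumerate}[(a)]
\item For every $J\subseteq[\tau]$ and every function $f$ of $W_J$ with
$\Lambda^J_k|f|<\infty$ for $k=t,\ldots,\tau$,
\begin{equation}\label{eq:vm}
\langle f,m_J\rangle_J=\E\,\varphi_J(f;Z,\eta')+\Rem_J(f),
\end{equation}
where
\[
\Rem_J(f)=\sum_{k>t}\big\langle f\,(r'_k-r_k),\,
\Pi_{J+k}(m'_k-m_k)\big\rangle_{J+k}.
\]
In particular,
\begin{equation}\label{eq:bias}
|\E\,\varphi(Z;\eta')-\theta|\le\sum_{k=1}^\tau
\|r'_k-r_k\|_{\{k\}}\,\|\Pi_{\{k\}}(m'_k-m_k)\|_{\{k\}} .
\end{equation}
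\item The variable $\varphi(Z;\eta')$ is almost surely unchanged if each $m'_k$
is replaced by $\Pi_{\{k\}}m'_k$.
\end{enumerate}
\end{theorem}

For a discrete exposure and a deterministic policy, take $J=[t]$, omit the
projections (which does not change the inner products), and let $f$ range over
indicators. This gives Theorem~2 of \citet{diaz2026} at compatible histories.
The other histories are reached by replacing $\pi_1,\ldots,\pi_t$ with
$\nu_1,\ldots,\nu_t$, which leaves $m_t,\ldots,m_\tau$ unchanged. Our proof uses
positivity only through the second identity in \eqref{eq:K}. With finite
exposures it therefore allows unknown zeros of $g_t$ whenever that identity,
their Proposition~SM1, holds.

The theorem shows that a working regression need only be right on average over
the earlier natural values. By part (b), errors that average out affect neither
bias nor variance. That a doubly robust remainder sees only a projection of an
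error is also the idea behind collaborative double robustness \citep{vdl2010}.

We now show that test functions cannot be avoided. Let $\Q^{(t)}=\omega_t\Lambda_t$
be the law of $(\bar S_t,Z)$ when the policy is stopped after time $t$. Let
$\mathcal P$ consist of the laws $\tilde\P$ that agree with $\P$ on $X_\tau$ and
satisfy $\dd\tilde\P/\dd\P\le2$. Put $\sigma^2=\var(Y\mid X_\tau)$.

\begin{theorem}[Existence of pointwise unbiased transformations]\label{thm:point}
Let Assumption~\ref{ass:pos} hold, let $\sigma^2>0$ almost surely, and fix
$1\le t<\tau$. The following are equivalent.
\begin{enumerate}[(i)]
\item There is a function $T(\bar s_t,Z)$ such that, for every
$\tilde\P\in\mathcal P$ with regression $\tilde m_t$,
\[
\E_{\tilde\P}[T(\bar s_t,Z)\mid X_t=x_t]=\tilde m_t(\bar s_t,x_t)
\quad\text{for $\Q$-almost every }(\bar s_t,x_t).
\]
\item The law of $(\bar S_t,X_\tau)$ under $\Q$ is absolutely continuous with
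respect to its law under $\Q^{(t)}$.
\end{enumerate}
For the delay \eqref{eq:delay}, both statements fail at every $1\le t<\tau$.
\end{theorem}

A pointwise expansion with a doubly robust remainder would imply (i), on using
the true treatment mechanism and setting the working regressions to zero. Hence
Theorem~2 of \citet{diaz2026} has no pointwise extension to delayed doses. The
obstruction is related to a familiar one for conditional dose--response curves,
whose Riesz representer would be a Dirac mass
\citep[e.g.,][Remark~4]{bargagli2026}.

Pathwise differentiability below refers to the submodels $(1+\epsilon u)\P$ with
$u$ bounded and $\P u=0$, whose scores are dense in the nonparametric tangent
space. Let $\bar\varphi=\varphi(Z;\eta)-\theta$.

\begin{theorem}[Efficient influence function]\label{thm:eif}
Let Assumption~\ref{ass:pos} hold.
\begin{enumerate}[(a)]
\item The parameter $\theta$ is pathwise differentiable at $\P$ if and only if
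$\E\bar\varphi^2<\infty$. Its efficient influence function is then $\bar\varphi$.
\item We have $\E[w_\tau^2\sigma^2]\le\E\bar\varphi^2\le(\tau+1)\E w_\tau^2$. If
$\sigma^2$ is bounded away from zero, pathwise differentiability is therefore
equivalent to $\E w_\tau^2<\infty$.
\item If $\E\bar\varphi^2=\infty$, there are laws $\tilde\P_n$ in the model,
satisfying Assumption~\ref{ass:pos}, such that
$\|\tilde\P_n^{\otimes n}-\P^{\otimes n}\|_{\mathrm{TV}}\to0$ and
$\sqrt n\{\theta(\tilde\P_n)-\theta(\P)\}\to\infty$. No estimator is then
$\sqrt n$-consistent under both $\P$ and $\tilde\P_n$.
\end{enumerate}
\end{theorem}

No smoothness or invertibility of the policy is required. Part (c) is the
standard consequence of an unbounded derivative \citep{vdv1991}.

\section{Estimation and statistical inference}\label{sec:est}

We first analyze an estimator built from arbitrary preliminary fits. We then use
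Theorem~\ref{thm:vm} to construct the fits, and finally consider the cost of
evaluating the weights.

\subsection{Cross-fitted one-step estimator}

We use cross-fitting \citep{klaassen1987,zheng2011,cherno2018}. Partition the
sample into a fixed number of folds of sizes proportional to $n$. Let
$\hat\eta_v$ be fitted without fold $v$, and let $v(i)$ be the fold of
observation $i$. The estimator is
\[
\hat\theta=\frac1n\sum_{i=1}^n\varphi(Z_i;\hat\eta_{v(i)}).
\]
From now on, norms and projections are formed with $r'=\hat r$. We suppress the
fold index: conditions apply to each fold, and error terms are maximized over
folds. Define
\[
R_n=\sum_{t=1}^\tau\|\hat r_t-r_t\|_{\{t\}}\,
\|\Pi_{\{t\}}(\hat m_t-m_t)\|_{\{t\}} .
\]

\begin{theorem}[Consistency, asymptotic normality, and efficiency]\label{thm:asym}
Let Assumption~\ref{ass:pos} hold, and let each $\hat m_t$ take values in
$[0,1]$. Suppose that, for a fixed $F\in L_2(\P)$ and with probability tending to
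one, $w_t+\int\hat\omega_t\,\dd K_t\le F$ for all $t$. Then
$|\hat\theta-\theta|\le R_n+O_P(n^{-1/2})$. If also $R_n=o_P(n^{-1/2})$ and
\begin{equation}\label{eq:L2}
\P\{\varphi(\cdot;\hat\eta)-\varphi(\cdot;\eta)\}^2=o_P(1),
\end{equation}
then
\[
\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\bar\varphi(Z_i)+o_P(1)
\rightsquigarrow N(0,\E\bar\varphi^2),
\]
and the empirical variance of $\varphi(Z_i;\hat\eta_{v(i)})$ is consistent for
$\E\bar\varphi^2$. Condition \eqref{eq:L2} holds whenever, for all $t$,
\begin{equation}\label{eq:L1}
\Lambda_t^{\{t\}}\big\{|\hat r_t-r_t|
+r_t\,|\Pi_{\{t\}}(\hat m_t-m_t)|\big\}=o_P(1).
\end{equation}
\end{theorem}

Wald intervals are therefore valid under these conditions. The estimate may be
truncated to $[0,1]$, which never increases its error. For finite exposures and
bounded weights, \citet{diaz2026} give a product-rate condition that uses the
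largest $L_2(\P)$ error of $\hat m_t(\bar s_t,\cdot)$ over all $\bar s_t$. Since
$\Pi_{\{t\}}$ is a contraction, their condition implies $R_n=o_P(n^{-1/2})$.
Example~\ref{ex:parity} shows that the converse fails.

\subsection{Sequential regression using SDR losses}

By Theorem~\ref{thm:point}, there may be no pseudo-outcome to regress on $X_t$.
Least squares, however, needs only the inner products $\langle f,m_J\rangle_J$,
and \eqref{eq:vm} supplies these. We use the losses
\[
\mathcal L^r_t(f)=\int f^2\,\dd K_t-2\int\pi_tf\,\dd K_{t-1},\qquad
\mathcal L_J(f)=\int f^2\,\dd K^J_t-2\varphi_J(f;Z,\eta').
\]
The first is a Riesz regression loss \citep{cherno2021}, and estimates $r_t$
without estimating a conditional density. The second is an orthogonal loss in the
sense of \citet{foster2023}. Losses of this kind have been used for
dose--response curves by \citet{diaz2013} and \citet{lim2025}.

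\begin{assumption}[Boundedness]\label{ass:bd}
For a constant $C$, we have $w_\tau\le C$ and $1/C\le r_t\le C$ for all $t$.
\end{assumption}

Let $\mathcal R_t$ be a class of functions of $(s_t,x_t)$ with values in
$[1/C,C]$, and $\mathcal F_J$ a class of functions of $W_J$ with values in
$[0,1]$. The classes are finite, have at least two elements, and may depend on
$n$. Infinite classes are handled through nets. Choose $\ell\in[\tau]$, the
largest number of natural values to be carried in any regression. Split each
training sample into parts $0,\ldots,\ell$ of sizes proportional to $n$.

\begin{enumerate}[label=Step \arabic*., leftmargin=*]
\item On part $0$, let $\hat r_t$ minimize the average of $\mathcal L^r_t$ over
$\mathcal R_t$, for each $t$.
\item Set $\hat m_J=1/2$ when $|J|=\ell+1$. For $i=\ell,\ldots,1$ and each $J$
with $|J|=i$, let $\hat m_J$ minimize over $\mathcal F_J$ the average of
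$\mathcal L_J$ on part $i$, using $r'=\hat r$ and $m'_k=\hat m_{J+k}$.
\item Compute $\hat\theta$ with $\hat m_t=\hat m_{\{t\}}$.
\end{enumerate}

The oracle errors of the classes, which add approximation error to stochastic
error, are
\[
\epsilon_t=\min_{f\in\mathcal R_t}\|f-r_t\|_{L_2(\Lambda_t)}
+\sqrt{\frac{\log|\mathcal R_t|}{n}},\qquad
\zeta_J=\min_{f\in\mathcal F_J}\|f-m_J\|_J+\sqrt{\frac{\log|\mathcal F_J|}{n}}.
\]
We also put
$\epsilon_J=\epsilon_{\min J}\prod_{j\in J,\,j>\min J}\|\hat r_j-r_j\|_\infty$.

\begin{theorem}[Sequential double robustness]\label{thm:sdr}
Let Assumptions~\ref{ass:pos} and~\ref{ass:bd} hold.
\begin{enumerate}[(a)]
\item We have $\|\hat r_t-r_t\|_{L_2(\Lambda_t)}=O_P(\epsilon_t)$. For any
$[0,1]$-valued $m'_k$ fitted without the data used for $\hat m_J$,
\[
\|\hat m_J-m_J\|_J=O_P\Big(\zeta_J+\sum_{k>t}
\big\|(\hat r_k-r_k)\,\Pi_{J+k}(m'_k-m_k)\big\|_{J+k}\Big).
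\]
\item For the algorithm above,
\begin{align*}
R_n&=O_P\Big(\sum_t\epsilon_t\zeta_{\{t\}}+\sum_{t<k}\epsilon_t\epsilon_k\Big)
&&\text{if }\ell=1,\\
R_n&=O_P\Big(\sum_{1\le|J|\le\ell}\epsilon_J\zeta_J
+\sum_{|J|=\ell+1}\epsilon_J\Big)&&\text{for every }\ell .
\end{align*}
If an applicable bound is $o_P(n^{-1/2})$, and all $\epsilon_t$ and
$\zeta_{\{t\}}$ are $o_P(1)$, then $\hat\theta$ is asymptotically normal and
efficient.
\item For $\ell=\tau$, the estimator is consistent if, at each $t$, either
$\epsilon_t\to0$ or $\zeta_J=o_P(1)$ for all $J$ with largest element $t$.
\end{enumerate}
\end{theorem}

Thus $\tau$ regressions, each carrying one natural value, give efficiency at the
usual $o_P(n^{-1/4})$ rates for every policy. Larger $\ell$ increases robustness,
and the error of a regression that carries $i$ natural values enters the bias
only after multiplication by $i$ treatment errors. One may instead fit
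$J=[\tau],\ldots,[1]$ on separate parts of the sample, with $m_k'=\hat m_{[k]}$.
This is the direct analogue of the SDR estimator of \citet{diaz2026}. It is
consistent if, at each $t$, either $\epsilon_t\to0$ or $\zeta_{[t]}\to0$.

The integrals in $\hat\theta$ need not be computed exactly. Replace each
$\int f\,\dd K_k$ by $w^0_k(X_k)$ times an average over $B$ draws from
$\Q^0(\cdot\mid X_k)$, independently across subjects. In the setting of
Theorem~\ref{thm:sdr} the terms are bounded. Given the data, the errors are then
independent and centered with variance $O(1/B)$. Hence $\hat\theta$ changes by
$O_P\{(nB)^{-1/2}\}$, and any sequence $B\to\infty$ preserves efficiency.

\subsection{Long follow-up}\label{sec:long}

For a general policy, $K_t$ has no simple form such as \eqref{eq:Kdelay}. If the
exposure has $D$ levels, the sums in $\varphi$ can have $D^\tau$ terms. The next
result shows that far fewer matter for any deterministic policy whose weights
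have moderate variance.

\begin{theorem}[Number of natural histories]\label{thm:long}
Consider deterministic policies, exposures with at most $D$ levels, and uniform
$\nu_t$.
\begin{enumerate}[(a)]
\item Let Assumption~\ref{ass:pos} hold, $\E w_\tau^2\le M$, and $0<\delta<1$.
Form lists $\mathcal S_t\subseteq\mathcal C_t$ forward in time, keeping the
compatible extensions of members of $\mathcal S_{t-1}$ whose weight $\omega_t$ is
at least a threshold. There are a threshold depending only on
$(D,\tau,M,\delta)$ and a constant $c_D$ depending only on $D$ such that, for all
$t$,
\[
\E|\mathcal S_t|\le\exp\Big\{c_D\sqrt{\tau\log(2M/\delta)}\Big\},\qquad
\E\sum_{\bar s_t\in\mathcal C_t\setminus\mathcal S_t}\omega_t\le\delta .
\]
\item Let $4<M\le4e^{\tau/2}$. There are a law with binary exposures and a policy
satisfying Assumption~\ref{ass:pos} and $\E w_\tau^2\le M$ with the following
property. Every data-dependent list $\mathcal S\subseteq\mathcal C_\tau$ with
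$\E\sum_{\bar s_\tau\in\mathcal C_\tau\setminus\mathcal S}\omega_\tau\le1/2$
satisfies
\[
\E|\mathcal S|\ge\tfrac14\exp\Big\{\tfrac15\sqrt{\tau\log(M/4)}\Big\}.
\]
\end{enumerate}
\end{theorem}

Each omitted term of $\varphi$ is at most its weight in absolute value. With
known treatment probabilities and $\delta=1/(n\tau)$, pruning therefore changes
$\hat\theta$ by $O_P(1/n)$. When $M$ and $\tau$ are at most polynomial in $n$, it
leaves $\exp\{O(\sqrt{\tau\log n})\}$ histories per subject on average. The
scaling parallels the square-root law of covert communication \citep{bash2013}:
a policy whose output resembles the observed data can conceal only about
$\sqrt\tau$ bits of the natural history.

\section{Illustrations}

\begin{example}[Delay of a dose]
Take $\tau=2$ and $\kappa=1$ in \eqref{eq:delay}. Suppressing unused arguments,
write $m_2(a,h)=\E[Y\mid A_2=a,H_2=h]$ and
$m_1(s,l)=\E[m_2(s,H_2)\mid A_1=0,L_1=l]$. By \eqref{eq:Kdelay},
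\begin{multline*}
\varphi(Z;\eta)=m_1(A_1,L_1)+\frac{\one\{A_1=0\}}{\P(A_1=0\mid L_1)}
\bigg[\frac{g_1(A_2\mid L_1)}{g_2(A_2\mid H_2)}\{Y-m_2(A_2,H_2)\}\\
+\int\{m_2(s,H_2)-m_1(s,L_1)\}\,g_1(s\mid L_1)\,\nu(\dd s)\bigg].
\end{multline*}
The outcome residual is weighted by the first treatment density evaluated at the
second dose.
\end{example}

\begin{example}[A strict gain with binary exposures]\label{ex:parity}
Let $\tau=3$, with baseline covariates only, and let $A_1$ be a fair coin, so that
$r_1=1$. Take $r_1'=1$, $d_1=d_2=0$ and $d_3=s_1+s_2\bmod2$. Suppose that
$m_3=1/2+(-1)^{a_3}b(l_1)$. Then $m_2=1/2+(-1)^{s_1+s_2}b(l_1)$, whereas
$m_{\{2\}}=1/2$. The constant fit $\hat m_2=1/2$ has error $\|b\|_{L_2(\P)}$ at
every natural history. It nevertheless contributes nothing to $R_n$ or to
\eqref{eq:L1}, however slowly $\hat r_2$ converges.
\end{example}

\begin{example}[A policy with long memory]
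Let $\tau\ge3$ be odd, with doses as in \S\ref{sec:delay} and only baseline
covariates $L_1\in[0,1]^p$. The policy withholds the drug before time $\tau$, and
then gives the median of $s_1,\ldots,s_\tau$. Along the untreated history, suppose
that each $g_t$ is bounded away from zero, and that $g_t$ and $m_\tau$ are
$\beta$-H\"older in the dose and $l_1$, separately at dose zero and on positive
doses. The median is one of the $s_j$, so its law under $\Q^0$ is at most
$\tau\nu$. Assumptions~\ref{ass:pos} and~\ref{ass:bd} follow.

At $t=(\tau+1)/2$, the regression $m_t$ generally depends on $p+(\tau+1)/2$
variables. Each $m_{\{t\}}$ depends on only $p+1$. We verify in \S\ref{sm:median}
that, with $\ell=1$ and nets of H\"older balls, all $\epsilon_t$ and
$\zeta_{\{t\}}$ are $O(n^{-\beta/(2\beta+p+1)})$. The estimator is therefore
efficient whenever $\beta>(p+1)/2$, a condition that does not involve $\tau$.
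\end{example}

\section{Conclusion}

Several questions remain. Our estimators require integration against, or sampling
from, the kernels $K_t$, and this may be costly for complicated policies with
high-dimensional exposures. Theorem~\ref{thm:long} concerns the true weights, and
its lower bound applies to lists of histories rather than to all algorithms. The
constants in Theorem~\ref{thm:sdr} depend on $\tau$, and we do not claim that
product-rate conditions are necessary in smoothness models. A sequentially doubly
robust substitution estimator and a numerical study of the choice of $\ell$ would
both be useful.

\clearpage
\section*{Supplementary Materials}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{SM\arabic{equation}}

We repeatedly use two facts. A factor that depends only on
$(\bar s_{k-1},x_{k-1})$ passes through $\pi_k$. Under $\Lambda_k$, the
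conditional law of $Z$ given $(\bar s_k,X_k)$ is $\P(\cdot\mid X_k)$.

\section{Augmented-data representation (Proposition~\ref{prop:K})}

\begin{proof}
On $X_t$, the density of $\P$ with respect to $\P^0$ is
$\rho_t=\prod_{j\le t}p_j(l_j\mid x_{j-1})g_j(a_j\mid h_j)$. The laws $\Q$ and
$\Q^0$ use the same policy kernels. On $(\bar S_t,X_t)$, the density of $\Q$ with
respect to $\Q^0$ is therefore
\[
\prod_{j\le t}p_j(l_j\mid x_{j-1})\,g_j(s_j\mid h_j)=\rho_t\,\omega_t .
\]
Let $B$ be a $\P^0$-null set that carries the singular part of the law of $X_t$
under $\Q^0$. Then $\P(X_t\in B)=0$, and so $\Q(X_t\in B)=0$ by
Assumption~\ref{ass:pos}. Hence
\[
\Q f=\Q^0(\one\{X_t\notin B\}\rho_t\omega_tf)
=\int\rho_t\Big(\int\omega_tf\,\dd K_t\Big)\dd\P^0=\Lambda_t(\omega_tf).
\]
This is the first identity. Taking $f$ to depend only on $x_t$ gives the formula
for $w_t$.

By Definition~\ref{def:policy}, for $h(\bar s_t,x_t)\ge0$,
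\[
\E_\Q[h\mid\bar S_{t-1}=\bar s_{t-1},X_{t-1}=x_{t-1}]
=\E[(\pi_th)(\bar s_{t-1},X_t)\mid X_{t-1}=x_{t-1}].
\]
The first identity at times $t-1$ and $t$ now gives
$\Lambda_{t-1}(\omega_{t-1}\pi_th)=\Q h=\Lambda_t(\omega_th)$. Take
$h=f/\omega_{t-1}$.
\end{proof}

In particular, for every $f(\bar s_{k-1},x_{k-1})\ge0$,
\begin{equation}\label{sm:drop}
\Lambda_k(r_kf)=\Lambda_{k-1}f .
\end{equation}

\section{Conditional von Mises expansion (Theorem~\ref{thm:vm})}

\begin{proof}
By \eqref{sm:drop}, condition \eqref{eq:int} holds with any $k\le\tau$ in place
of $\tau$. Thus $\prod_{j\in J}r_j$ is a positive $\Lambda^J_t$-integrable
function of $W_J$. The measure $\Lambda_t^J$ is therefore $\sigma$-finite on
$\sigma(W_J)$, and $\Pi_J$ is well defined. The same condition shows that $f=1$
is an admissible test function for $J=\emptyset$.

(a) Fix $k>t$ and a bounded function $h(\bar s_k,x_k)$. Both $f$ and
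$\prod_{j\in[k-1]\setminus J}r'_j$ depend only on $(\bar s_{k-1},x_{k-1})$. The
second identity in \eqref{eq:K} and the definition of $\Lambda_k^J$ give,
respectively,
\begin{equation}\label{sm:two}
\Lambda^J_{k-1}(f\,\pi_kh)=\langle fr_k,h\rangle_{J+k},\qquad
\Lambda^J_k(fh)=\langle fr'_k,h\rangle_{J+k}.
\end{equation}
Applying these first to $|f|$ and $h=1$ shows that all the integrals converge
absolutely. Now group the two terms of \eqref{eq:phi} that contain $m'_k$:
\begin{align}
\E\,\varphi_J(f;Z,\eta')
&=\Lambda^J_\tau(fY)+\sum_{k>t}\big\{\Lambda^J_{k-1}(f\,\pi_km'_k)
-\Lambda^J_k(fm'_k)\big\}\notag\\
&=\Lambda^J_\tau(fY)+\sum_{k>t}\langle f(r_k-r'_k),m'_k\rangle_{J+k}.
\label{sm:mean}
\end{align}
Apply the same formula with $m'=m$, keeping $r'$ fixed. The definition of $m_k$
gives $\Lambda_k^J\{f(q_{k+1}-m_k)\}=0$ for every $k\ge t$. The mean of
\eqref{eq:phi} is then $\Lambda^J_t(fm_t)=\langle f,m_J\rangle_J$, so
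\[
\langle f,m_J\rangle_J=\Lambda^J_\tau(fY)
+\sum_{k>t}\langle f(r_k-r'_k),m_k\rangle_{J+k}.
\]
Subtract \eqref{sm:mean}. Since $f(r'_k-r_k)$ is a function of $W_{J+k}$, we may
replace $m'_k-m_k$ by $\Pi_{J+k}(m'_k-m_k)$ in the result. This proves
\eqref{eq:vm}. The Cauchy--Schwarz inequality gives \eqref{eq:bias}.

(b) For bounded $h(\bar s_k,x_k)$, define the following function of $X_k$:
\[
T_kh=\int\omega'_{k-1}\,\pi_kh\,\dd K_{k-1}-\int\omega'_k\,h\,\dd K_k .
\]
Then $\varphi(Z;\eta')=Y\int\omega'_\tau\,\dd K_\tau+\sum_kT_km'_k$. Given
$b(x_k)$ with $|b|\le1$, let $\tilde b(s_k,x_k)=b(h_k,s_k)$ be its value at the
natural treatment. By the definition of $\pi_k$, we have
$b\,\pi_kh=\pi_k(\tilde bh)$. Hence \eqref{sm:two} with $J=\emptyset$ gives
\[
\E[b\,T_kh]=\langle r_k\tilde b-r'_kb,\,h\rangle_{\{k\}}
=\langle r_k\tilde b-r'_kb,\,\Pi_{\{k\}}h\rangle_{\{k\}} .
\]
Taking $b$ to be the sign of $T_kh$, we obtain
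\begin{equation}\label{sm:T}
\E|T_kh|\le\Lambda_k^{\{k\}}\big\{(r_k+r'_k)\,|\Pi_{\{k\}}h|\big\}.
\end{equation}
For $h=m'_k-\Pi_{\{k\}}m'_k$ the right side is zero.
\end{proof}

\section{Pointwise unbiased transformations (Theorem~\ref{thm:point})}

\begin{proof}
Changing $\P$ within $\mathcal P$ does not change the laws of
$(\bar S_t,X_\tau)$ under $\Q$ or $\Q^{(t)}$. These two measures also agree on
$(\bar S_t,X_t)$.

Suppose that (ii) holds, with density $v(\bar s_t,x_\tau)$, and put $T=vY$. For
every bounded $f(\bar s_t,x_t)$ and every $\tilde\P\in\mathcal P$,
\[
\Q\{f\,\E_{\tilde\P}(T\mid X_t)\}=\Q^{(t)}(fv\,\tilde m_\tau)
=\Q(f\tilde m_\tau)=\Q(f\tilde m_t),
\]
where $\bar s_t$ is held fixed in the conditional expectation. This is (i).

Conversely, suppose that (i) holds. The sets
\[
G_j=\{(\bar s_t,x_t):\E[\,|T(\bar s_t,Z)|\mid X_t=x_t]\le j\}
\]
increase to a set of $\Q$-probability one. For an indicator function $b(X_\tau)$,
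the law $\tilde\P=\{1+b\,(Y-m_\tau)\}\P$ belongs to $\mathcal P$ and has
$\tilde m_\tau=m_\tau+b\sigma^2$. Subtract (i) for $\P$ from (i) for $\tilde\P$,
multiply by $\one_{G_j}$ and by an indicator function $f(\bar s_t)$, and
integrate under $\Q$. This gives
\[
\Q^{(t)}\{fb\,\one_{G_j}T\,(Y-m_\tau)\}=\Q(fb\,\one_{G_j}\sigma^2).
\]
The two sides define finite signed measures on $(\bar s_t,x_\tau)$ that agree on
rectangles, and hence on all measurable sets. If $B$ is a $\Q^{(t)}$-null set of
values of $(\bar s_t,x_\tau)$, it follows that
$\Q(\one_B\one_{G_j}\sigma^2)=0$. By Assumption~\ref{ass:pos}, $\sigma^2>0$ also
$\Q$-almost surely. Letting $j\to\infty$ gives $\Q(B)=0$, which is (ii).

For the delay, let $j=\min(t,\tau-\kappa)$, so that $1\le j\le t<j+\kappa\le\tau$.
The event $\{A_{j+\kappa}=S_j\ne0\}$ has $\Q$-probability $\Q(S_j\ne0)>0$. Under
$\Q^{(t)}$, the conditional law of $A_{j+\kappa}$ given
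$(\bar S_t,H_{j+\kappa})$ has no atom other than zero, so the event is null.
\end{proof}

\section{Efficient influence function (Theorem~\ref{thm:eif})}

\begin{proof}
Write $\bar\varphi=\sum_{t=0}^\tau\xi_t$, where
$\xi_t=\int\omega_t(q_{t+1}-m_t)\,\dd K_t$. The variable $\xi_t$ is a function of
$X_{t+1}$, with $|\xi_t|\le w_t$ and $\E[\xi_t\mid X_t]=0$; here $w_0=1$. Thus
$\bar\varphi$ is integrable and centered.

We begin with (b). Since $\xi_\tau=w_\tau(Y-m_\tau)$, we have
$\var(\bar\varphi\mid X_\tau)=w_\tau^2\sigma^2$, which gives the lower bound. If
$\E w_\tau^2<\infty$, the $\xi_t$ are orthogonal, and
$\E w_t^2\le\E w_\tau^2$ because $w_t=\E[w_\tau\mid X_t]$. This gives the upper
bound.

For (a), let $\P_\epsilon=(1+\epsilon u)\P$ and $u_t=\E[u\mid X_t]$, so that
$u_0=0$ and $u_{\tau+1}=u$. Passing from $\P$ to $\P_\epsilon$ multiplies the
conditional law of $X_{t+1}$ given $X_t$ by
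$(1+\epsilon u_{t+1})/(1+\epsilon u_t)$. Put $X_t^\circ=(H_t,S_t)$ for
$t\le\tau$ and $X^\circ_{\tau+1}=(X_\tau,Y)$. By Definition~\ref{def:policy},
\[
\frac{\dd\Q_\epsilon}{\dd\Q}=\prod_{t=0}^\tau
\frac{1+\epsilon u_{t+1}(X^\circ_{t+1})}{1+\epsilon u_t(X_t)} .
\]
For small $\epsilon$, the law $\P_\epsilon$ therefore lies in the model and
satisfies Assumption~\ref{ass:pos}. Boundedness of $u$ permits differentiation
under the integral. Under $\Q$, the pair $(\bar S_t,X^\circ_{t+1})$ has the law of
$(\bar s_t,X_{t+1})$ under $\omega_t\Lambda_t$, and the conditional mean of $Y$
given this pair is $q_{t+1}$. Consequently,
\begin{align*}
\frac{\dd}{\dd\epsilon}\theta(\P_\epsilon)\Big|_{\epsilon=0}
&=\sum_{t=0}^\tau\Lambda_t\{\omega_tq_{t+1}(u_{t+1}-u_t)\}\\
&=\sum_{t=0}^\tau\Lambda_t\{\omega_t(q_{t+1}-m_t)u_{t+1}\}
=\sum_{t=0}^\tau\E[\xi_tu_{t+1}]=\E[\bar\varphi u].
\end{align*}
The second equality holds because $q_{t+1}u_t$ and $m_tu_{t+1}$ both have
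conditional mean $m_tu_t$ given $(\bar s_t,X_t)$. If $\E\bar\varphi^2<\infty$,
then $\bar\varphi$ is a gradient, and it is the only centered one because the
scores are dense.

Suppose instead that $\E\bar\varphi^2=\infty$. Let
$\psi_j=\bar\varphi\,\one\{|\bar\varphi|\le j\}$ and $V_j=\E\psi_j^2\to\infty$.
The bounded scores $u^{(j)}=V_j^{-3/4}(\psi_j-\E\psi_j)$ satisfy
\[
\E\{u^{(j)}\}^2\le V_j^{-1/2},\qquad \E[\bar\varphi u^{(j)}]=V_j^{1/4}.
\]
The derivative is thus unbounded in $L_2(\P)$, which completes (a). For (c), let
$\P_{n,j}=(1+u^{(j)}/\sqrt n)\P$. For fixed $j$, we have
$\sqrt n\{\theta(\P_{n,j})-\theta(\P)\}\to V_j^{1/4}$. The chi-squared divergence
of $\P_{n,j}^{\otimes n}$ from $\P^{\otimes n}$ is at most
$\exp(V_j^{-1/2})-1$. Take $\tilde\P_n=\P_{n,j(n)}$, with $j(n)\to\infty$
sufficiently slowly. An estimator within $O_P(n^{-1/2})$ of $\theta(\P)$ under
$\P$ remains so under $\tilde\P_n$, and hence is not within $O_P(n^{-1/2})$ of
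$\theta(\tilde\P_n)$.
\end{proof}

\section{Asymptotic properties of the estimator (Theorem~\ref{thm:asym})}

\begin{proof}
Let $\P_{n,v}$ be the empirical measure of fold $v$, of size $n_v$. Then
\[
\hat\theta-\theta=\sum_v\frac{n_v}{n}(\P_{n,v}-\P)\varphi(\cdot;\hat\eta_v)
+\sum_v\frac{n_v}{n}\{\P\varphi(\cdot;\hat\eta_v)-\theta\}.
\]
By \eqref{eq:bias}, the second sum is at most $R_n$ in absolute value. With
probability tending to one, $|\varphi(\cdot;\hat\eta_v)|\le1+\tau F$. Chebyshev's
inequality, conditional on the training sample, shows that the first sum is
$O_P(n^{-1/2})$.

Let $\Delta=\varphi(\cdot;\hat\eta_v)-\varphi(\cdot;\eta)$. Under \eqref{eq:L2},
the conditional Chebyshev and Markov inequalities give
$(\P_{n,v}-\P)\Delta=o_P(n^{-1/2})$ and $\P_{n,v}\Delta^2=o_P(1)$. The first
statement gives the linear expansion, and the central limit theorem applies
because $|\varphi(\cdot;\eta)|\le1+\tau F$. The second statement and the law of
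large numbers give consistency of the empirical variance.

It remains to derive \eqref{eq:L2} from \eqref{eq:L1}. With $T_k$ formed from
$r'=\hat r$,
\[
\Delta=\sum_kT_k(\hat m_k-m_k)
+\sum_k\int(\hat\omega_k-\omega_k)(q_{k+1}-m_k)\,\dd K_k .
\]
We have $r_k+\hat r_k\le2r_k+|\hat r_k-r_k|$ and $|\hat m_k-m_k|\le1$. By
\eqref{sm:T} and \eqref{eq:L1}, the first sum is therefore $o_P(1)$ in $L_1(\P)$.
For the second, telescope the product and apply \eqref{sm:drop} repeatedly:
\[
\Lambda_k|\hat\omega_k-\omega_k|
\le\sum_{j\le k}\Lambda_k\big(\hat\omega_{j-1}|\hat r_j-r_j|\,
r_{j+1}\cdots r_k\big)
=\sum_{j\le k}\Lambda_j^{\{j\}}|\hat r_j-r_j|=o_P(1).
\]
Thus $\P|\Delta|=o_P(1)$. With $G=2(1+\tau F)$ and any $c>0$, we have
$\P\Delta^2\le c\,\P|\Delta|+\P(G^2\one\{G>c\})$ with probability tending to one.
Let $n\to\infty$ and then $c\to\infty$.
\end{proof}

\section{Sequential double robustness (Theorem~\ref{thm:sdr})}

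\begin{proof}
The symbol $\lesssim$ hides constants that depend only on $C$, $\tau$ and the
sample fractions. We have $w_k=\E[w_\tau\mid X_k]\le C$ and
$w_k=\int\omega_k\,\dd K_k\ge C^{-k}w^0_k$. Hence the kernels $K_k$ and $K_k^J$
have bounded mass almost surely, and the envelope condition of
Theorem~\ref{thm:asym} holds with constant $F$. Each norm $\|\cdot\|_J$ is
equivalent to that of $L_2(\Lambda_t)$. Since $1\le Cr_j$, repeated use of
\eqref{sm:drop} gives, for every function $h$ of $W_J$ and every $k>t$,
\begin{equation}\label{sm:norm}
\Lambda_k^J(h^2)+\|h\|_{J+k}^2\lesssim\Lambda_k(r_{t+1}\cdots r_k\,h^2)
=\Lambda_t(h^2)\lesssim\|h\|_J^2 .
\end{equation}

(a) Condition on $\hat r$ and the $m'_k$. For $f\in\mathcal F_J$, put $h=f-m_J$
and $U_f=\mathcal L_J(f)-\mathcal L_J(m_J)$, using a $[0,1]$-valued version of
$m_J$. By Theorem~\ref{thm:vm} and linearity of $\varphi_J$ in its test function,
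\[
\E U_f=\|h\|_J^2+2\Rem_J(h).
\]
Let $b=\sum_{k>t}\|(\hat r_k-r_k)\Pi_{J+k}(m'_k-m_k)\|_{J+k}$. The
Cauchy--Schwarz inequality and \eqref{sm:norm} give
$|\Rem_J(h)|\lesssim b\,\|h\|_J$. Moreover,
$|U_f|\le4\sum_{k\ge t}\int|h|\,\dd K^J_k$. Hence $|U_f|\lesssim1$ and, by the
same two inequalities, $\E U_f^2\lesssim\|h\|_J^2$.

Let $\bar U_f$ be the average of $U_f$ over the relevant part of the sample. For
$x>0$, put $\gamma^2=(x+\log|\mathcal F_J|)/n$. Bernstein's inequality and a
union bound show that, with probability at least $1-2e^{-x}$,
\[
|\bar U_f-\E U_f|\lesssim\gamma\|f-m_J\|_J+\gamma^2
\qquad\text{for all }f\in\mathcal F_J .
\]
On this event there is a constant $c$ such that
\[
\big|\bar U_f-\|f-m_J\|_J^2\big|\le\tfrac12\|f-m_J\|_J^2+c\,(\gamma^2+b^2)
\qquad\text{for all }f\in\mathcal F_J .
\]
Since $\hat m_J$ minimizes $\bar U_f$, we conclude that
\[
\|\hat m_J-m_J\|_J^2\le3\min_{f\in\mathcal F_J}\|f-m_J\|_J^2+4c\,(\gamma^2+b^2).
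\]
This is the bound for $\hat m_J$.

For the ratios, put $h=f-r_t$ and $U_f=\mathcal L_t^r(f)-\mathcal L_t^r(r_t)$. By
\eqref{eq:K}, $\E U_f=\Lambda_t(h^2)$. Also $|U_f|\lesssim1$, and
\[
\E U_f^2\lesssim\Lambda_t(h^2)+\Lambda_{t-1}(\pi_th^2)
=\Lambda_t\{(1+r_t)h^2\}\lesssim\Lambda_t(h^2).
\]
The preceding argument applies with $b=0$.

(b) Let $e_J=\|\hat m_J-m_J\|_J$, so that $e_J\lesssim1$ for every $J$. In the
algorithm, $\Pi_{J+k}(m'_k-m_k)=\hat m_{J+k}-m_{J+k}$, which is at most one in
absolute value. For $1\le|J|\le\ell$, part (a) gives
\begin{equation}\label{sm:rec}
e_J=O_P\Big(\zeta_J+\sum_{k>t}
\min\{\epsilon_k,\ \|\hat r_k-r_k\|_\infty\,e_{J+k}\}\Big).
\end{equation}
Also $R_n=O_P(\sum_t\epsilon_te_{\{t\}})$. Using the first entry of the minimum
gives the bound for $\ell=1$. For the general bound, use the second entry and
iterate \eqref{sm:rec} until the sets have size $\ell+1$. Each nonempty set arises
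exactly once, by adding its elements in increasing order. If all $\epsilon_t$ and
$\zeta_{\{t\}}$ are $o_P(1)$, then $e_{\{t\}}=o_P(1)$ by \eqref{sm:rec}. Condition
\eqref{eq:L1} follows, and Theorem~\ref{thm:asym} gives efficiency.

(c) We show by backward induction on $t$ that $\min(\epsilon_t,e_J)=o_P(1)$ for
every $J$ with largest element $t$. This is immediate if $\epsilon_t\to0$.
Otherwise $\zeta_J=o_P(1)$, and the sum in \eqref{sm:rec} is empty or is $o_P(1)$
by the induction hypothesis, so $e_J=o_P(1)$. Each term of $R_n$ is thus a product
of two bounded factors, the smaller of which is $o_P(1)$. Theorem~\ref{thm:asym}
gives consistency.

For the variant that fits $J=[\tau],\ldots,[1]$, contraction and equivalence of
norms give $\|\Pi_{J+k}(\hat m_{[k]}-m_k)\|_{J+k}\lesssim e_{[k]}$, including for
$J=\emptyset$. Hence \eqref{sm:rec} holds with $e_{[k]}$ in place of $e_{J+k}$,
and the same induction applies.
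\end{proof}

\section{Number of natural histories (Theorem~\ref{thm:long})}

\begin{proof}
(a) Let $x=\log(4M/\delta^2)$. Since $M\ge1$, we have $x\le2\log(2M/\delta)$. If
$x>\tau/4$, use the threshold zero. Nothing is discarded, and
$|\mathcal S_t|\le D^\tau\le\exp\{2\log D\sqrt{\tau x}\}$. Assume from now on
that $x\le\tau/4$.

Let $\gamma_j(a)=\P(A_j=a\mid H_j)$. On its support, define
\[
\iota_j(a)=-\log\gamma_j(a)+\sum_{a'}\gamma_j(a')\log\gamma_j(a').
\]
This function has mean zero under $\gamma_j$, and
$|\iota_j(a)|\le\log\{D/\gamma_j(a)\}$. Since $\sqrt y\log^2y\le3$ on $(0,1]$, we
have $\sum_a\gamma_j(a)\iota_j(a)^2e^{|\iota_j(a)|/2}\le3D^2$. The inequality
$e^y\le1+y+y^2e^{|y|}/2$ then gives
\begin{equation}\label{sm:mgf}
\sum_a\gamma_j(a)e^{\alpha\iota_j(a)}\le e^{c\alpha^2}
\qquad\text{for }|\alpha|\le1/2,\quad\text{with }c=2D^2 .
\end{equation}
The entropy terms cancel in the weights, so that
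\[
-\log\omega_t=\sum_{j\le t}\iota_j(S_j)-\sum_{j\le t}\iota_j(A_j).
\]
Given the past and $L_j$, the variable $S_j$ has law $\gamma_j$ under $\Q$, and
$A_j$ has law $\gamma_j$ under $\P$. The first sum is thus a martingale under
$\Q$, and the second is a martingale under $\P$. Put $\alpha=\sqrt{x/\tau}$ and
$z=(1+c)\sqrt{\tau x}$, and define
\[
E_1=\Big\{\max_t\sum_{j\le t}\iota_j(S_j)>z\Big\},\qquad
E_2=\Big\{\min_t\sum_{j\le t}\iota_j(A_j)<-z\Big\}.
\]
By \eqref{sm:mgf} and the maximal inequality for nonnegative supermartingales,
both $\Q(E_1)$ and $\P(E_2)$ are at most $\exp(-\alpha z+c\alpha^2\tau)=e^{-x}$.
The event $E_2$ depends only on $X_\tau$, and so
\[
\Q(E_2)=\E[w_\tau\one_{E_2}]\le\sqrt{Me^{-x}}=\delta/2 .
\]
Since $e^{-x}\le\delta/2$, we obtain $\Q(\min_t\omega_t<e^{-2z})\le\delta$.

Use the threshold $e^{-2z}$. A compatible history is absent from $\mathcal S_t$
exactly when one of its prefixes, possibly itself, has weight below the
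threshold. By \eqref{eq:K}, the expected discarded weight equals
$\Q(\min_{j\le t}\omega_j<e^{-2z})\le\delta$. Finally,
$e^{-2z}|\mathcal S_t|\le w_t$ and $\E w_t=1$, so $\E|\mathcal S_t|\le e^{2z}$.

(b) Let $\varepsilon=\sqrt{2\log(M/4)/\tau}\in(0,1]$. Let $L_t$ be a vector of
independent Bernoulli$(\varepsilon)$ flags, one for each element of
$\{0,1\}^{t-1}$, independent of the past. Let $A_t$ be independent of $H_t$, with
$\P(A_t=0)=2/3$. The policy assigns zero if $\bar s_{t-1}$ is flagged in $L_t$,
and assigns $s_t$ otherwise. Every history has positive probability, so
Assumption~\ref{ass:pos} holds.

Consider a history in $\mathcal C_{t-1}$. If it is not flagged, it has one
compatible extension, with $r_t=1$. If it is flagged, it has none when $A_t=1$,
and two when $A_t=0$, with $r_t=1$ and $r_t=1/2$. Define
\[
v_t=\E\sum_{\bar s\in\mathcal C_t}\omega_t(\bar s)^2,\qquad
b_t=\E\sum_{\bar s\ne\bar s'\in\mathcal C_t}\omega_t(\bar s)\,\omega_t(\bar s'),
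\]
where the second sum is over ordered pairs. Then $v_0=1$, $b_0=0$ and
$\E w_t^2=v_t+b_t$. The description of the extensions gives
\[
v_t=\big(1-\varepsilon+\varepsilon\cdot\tfrac23\cdot\tfrac54\big)v_{t-1}
=(1-\varepsilon/6)\,v_{t-1}.
\]
Pairs that extend the same history contribute
$\varepsilon\cdot\frac23\cdot2\cdot\frac12\,v_{t-1}$ to $b_t$. Distinct histories
have independent flags. Given $A_t$, the total weights of their extensions are
obtained by multiplying by independent factors, each with mean
$1+\varepsilon(\frac32\one\{A_t=0\}-1)$. The square of this mean has expectation
$1+\varepsilon^2/2$. Hence
\[
b_t=(1+\varepsilon^2/2)\,b_{t-1}+\tfrac23\varepsilon\,v_{t-1}.
\]
Summing the geometric series gives
$b_\tau\le4(1-v_\tau)e^{\varepsilon^2\tau/2}$, and therefore
$\E w_\tau^2\le4e^{\varepsilon^2\tau/2}=M$.

Since $\E w_\tau=1$, any list as in the statement has
$\E\sum_{\bar s\in\mathcal S}\omega_\tau\ge1/2$. By the Cauchy--Schwarz
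inequality,
\[
\tfrac14\le\E|\mathcal S|\cdot v_\tau\le\E|\mathcal S|\,e^{-\varepsilon\tau/6}.
\]
The result follows because $\sqrt2/6>1/5$.
\end{proof}

\section{Rates for the median policy}\label{sm:median}

A H\"older ball of order $\beta$ on $[0,1]^{p+1}$ has a sup-norm $\delta$-net of
log-cardinality $O(\delta^{-(p+1)/\beta})$ \citep[Theorem~2.7.1]{vdvw1996}.
Treating the dose zero separately does not change this order. Take
$\delta=n^{-\beta/(2\beta+p+1)}$. Let $\mathcal R_t$ consist of the ratios
$\gamma(s_t,l_1)/\gamma(a_t,l_1)$, where $\gamma$ ranges over such a net, chosen
among functions in the ball that are bounded below by a fixed positive constant.
For a sufficiently large ball and small lower bound, $\epsilon_t=O(\delta)$.

To obtain $\zeta_{\{t\}}=O(\delta)$, it suffices to show that $m_{\{t\}}$ lies in
a fixed H\"older ball for every possible $\hat r$. This holds by assumption for
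$t=\tau$. For $t<\tau$, the function $m_{\{t\}}(s,l)$ is the mean of $m_\tau$ at
the median of $s$ and $\tau-1$ independent doses. Their densities are
proportional to $\hat r_j$ for $j<t$, and equal to $g_j$ for $j>t$. Let $U\le V$
be the two middle order statistics of these doses, with distribution functions
$F_U$ and $F_V$. For $s>0$,
\begin{multline*}
m_{\{t\}}(s,l)=m_\tau(s,l)\{F_U(s\mid l)-F_V(s\mid l)\}\\
+\int_{(s,1]}m_\tau(a,l)\,F_U(\dd a\mid l)
+\int_{[0,s]}m_\tau(a,l)\,F_V(\dd a\mid l),
\end{multline*}
and $m_{\{t\}}(0,l)=\int m_\tau(a,l)F_U(\dd a\mid l)$. The atoms and densities of
$U$ and $V$ are polynomials in the atoms, densities and distribution functions of
the individual doses. Bounds on H\"older norms are preserved, up to constants, by
products, by definite and indefinite integration in the dose, and by division by
a H\"older function bounded away from zero. This proves the claim.

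\end{document}
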